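# Why optimally fair coin flipping needs key agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $r$-round two-party coin-flipping protocol is optimally fair if no efficient party can bias the outcome by more than $O(1/r)$. Such protocols can be built from oblivious transfer. Evidence that they require public-key cryptography has been limited to constant $r$ or to black-box constructions. We prove that optimally fair coin flipping with any growing, polynomially bounded number of rounds implies infinitely-often key agreement. The proof uses the reduction of Alvarez-Melis, Garg and Kalai from distinguishing to likelihood maximization, which here turns an eavesdropper into a forecaster of the parties' private values. To keep the forecaster efficient, we give a protocol that extracts a key at polynomial rate from correlation that the eavesdropper leaves unexplained, even when she is far better informed than the parties.

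## 1 Introduction

Suppose that two parties exchange $r$ messages to agree on a random bit, and that each must output a bit even if the other quits. Cleve [4] showed that one of them can always bias the result by $\Omega(1/r)$. One-way functions give protocols with bias $O(1/\sqrt r)$ [2, 4]. Moran, Naor and Segev [17] attained the optimal $O(1/r)$ using oblivious transfer, and asked which assumptions optimal fairness requires.

Two partial answers are known. Maji and Wang [15] showed that black-box use of one-way functions cannot beat $1/\sqrt r$. For arbitrary constructions, Haitner, Makriyannis and Omri [10] showed that beating $1/\sqrt r$ by a large enough constant factor implies infinitely-often key agreement, provided that $r$ is a *constant*. To our knowledge, it has remained open whether even optimal fairness implies key agreement when $r$ grows with the security parameter. We show that it does.

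### 1.1 Eavesdroppers and forecasters: can one be trained from the other?

Attacks on coin flipping use forecasts, computed from a prefix of the transcript, of what each party would output if the other quit. Without key agreement, one expects some efficient forecast to explain the correlation between these outputs.

**Why constant accuracy is not enough.** A typical round carries a $1/r$ share of the coin's variance, so the forecasts need accuracy $o(1/r)$. The forecaster of [11], on which [10] relies, has constant accuracy. Improving it step by step is too expensive. The parties in the associated key-agreement protocol run the forecaster, and the eavesdropper may be polynomially slower than they are. Each improvement may therefore raise the running time to a power.

**Boosting against a fixed eavesdropper.** Alvarez-Melis, Garg and Kalai [1] show that a next-token distinguisher can be folded into a sequential model so as to lower its log-loss. Tests use real prefixes, advantages are averaged over positions, and normalization involves one token. As a result, the model grows only additively. We take the prefix to be a partial transcript and the token to be the parties' pair of private outputs. Our key-agreement protocol never consults the model being trained, so one fixed eavesdropper supplies every distinguisher. This gives inverse-polynomial accuracy in polynomial time.

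**Contributions.** Assuming that infinitely-often key agreement does not exist, we prove that:

- the correlation between the outputs of any efficient protocol is bounded, up to any inverse-polynomial error, in terms of efficient public forecasts (Theorem 1);
- no coin-flipping protocol with $r\to\infty$ has bias $O(1/r)$ (Theorem 2);
- for every polynomial $r$, some attacker obtains bias $\Omega(p/\sqrt r+1/r)$, where $p$ is its probability of quitting (Theorem 3).

We do not obtain total bias $\Omega(1/\sqrt r)$ for growing $r$.

**Organization.** Section 2 reviews earlier work. Section 3 sets up the model and illustrates the attack with exact forecasts. Section 4 recalls the boosting step, Section 5 proves Theorem 1, and Section 6 gives the attack. Section 7 discusses what remains open.

## 2 Related Work

**Fair coin flipping.** Cleve and Impagliazzo [5] gave an inefficient attack with bias $\Omega(1/\sqrt r)$. Black-box separations for restricted protocols [6, 7] preceded the general one in [15]. From [15] we borrow the idea of using the conditional independence of the two parties' backup outputs both before and after a message. The closest result is [10], which is stronger than ours for constant $r$.

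**Boosting and simulation.** Lemma 1 is the population form of Lemma 3 in [1]. Related simulation theorems appear in [13, 19, 20]. Hard-wiring sampled hybrids into a test, so that a reduction stays uniform and efficient, is a technique found in [20].

**Key agreement from correlated bits.** The repetition step below is Maurer's advantage distillation [16], and Lemma 2 is a version of his argument. Conditions for a positive key rate are studied in [8], and polynomial rates in the satellite model in [14]. Iterated purification appears in [3], and the alternation of repetition with parity in [9]. The new ingredient is Lemma 3, which gives a rate polynomial in the unexplained covariance.

## 3 Illustration: an attack with exact forecasts

All protocols and attackers are uniform and run in probabilistic polynomial time in a security parameter $\kappa$. Real numbers are handled to polynomially many bits, which causes only negligible errors.

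In a *coin-flipping protocol*, the parties alternately send $M_1,\dots,M_r$ and output the same uniform $C\in\{\pm1\}$. The sender of $M_r$ already knows $C$, so we regard $C$ as part of $M_r$.

The *backup* $d_j\in\{\pm1\}$ is the output of the receiver of $M_j$ if it receives nothing further. Let $d_{-1}$ and $d_0$ be the outputs of the receiver and the sender of $M_1$ when they receive nothing at all. Consecutive backups belong to different parties, and $d_{r-1}=d_r=C$. The sender of $M_{j+2}$ can inspect $M_{\le j+2}$ and then force the output $d_j$ by quitting.

Our attackers follow the protocol until they quit. An attacker's *bias* is $|\Pr[\text{honest output}=1]-1/2|$.

Let $x_i=\mathrm E[C\mid M_{\le i}]$, and imagine that even an unbounded attacker gains nothing by quitting. Then $d_{i-1}$ and $d_i$ both have mean $x_i$ given $M_{\le i}$, and mean $x_{i+1}$ given $M_{\le i+1}$. The parties' views are independent given either prefix, so
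$$\mathrm E x_i^2=\mathrm E[d_{i-1}d_i]=\mathrm E x_{i+1}^2 .$$
This is impossible, since $x_0=0$ and $x_r=C$. We will replace each of the two equalities by an inequality for efficient forecasts.

In a *key-agreement protocol*, the parties output bits that agree except with negligible probability. It is *infinitely-often secure* (an io-KA) if there is an infinite set of $\kappa$ on which every efficient eavesdropper has negligible advantage in guessing the first party's bit.

**Observation 1.** *If a key-agreement protocol is not an io-KA, then some efficient eavesdropper has inverse-polynomial advantage for all large $\kappa$.*

To see this, let $U_j$ clock the first $j$ machines at $\kappa^j$ steps, estimate their advantages to within $\kappa^{-j}$, and run the best. Suppose that each $U_j$ has advantage below $\kappa^{-j}$ at arbitrarily large values $\kappa_j$. An increasing sequence of such values is a set on which the protocol is secure.

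## 4 Distinguishers improve forecasts

Let $(t,z)$ be efficiently samplable, where $z$ takes at most four values. A model $q(z\mid t)$ has log-loss $-\mathrm E\ln q(z\mid t)$. The *advantage* of a test $D(t,z)\in[0,1]$ is $\mathrm E D(t,z')-\mathrm E D(t,z)$, where $z'\sim q(\cdot\mid t)$.

**Lemma 1** ([1]). *If $D$ has advantage at least $\epsilon$, then the model $q'(z\mid t)\propto q(z\mid t)e^{-\epsilon D(t,z)}$ has log-loss smaller by at least $\epsilon^2/2$.*

*Proof.* For each $t$, the logarithm of the normalizer is at most $-\epsilon\,\mathrm E_qD+\epsilon^2/2$. The loss therefore falls by at least $\epsilon$ times the advantage, minus $\epsilon^2/2$. ∎

> **Algorithm 1.** The inputs are $\epsilon$ and a routine that proposes polynomially many tests for a given model.
>
> 1. Start with the uniform model $q$.
> 2. Obtain tests for $q$ and add their complements $1-D$. Estimate all advantages to within $\epsilon/2$ by sampling.
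> 3. If some estimate is at least $3\epsilon/2$, update $q$ by Lemma 1 and return to step 2. Otherwise output $q$.

Except with negligible probability, the algorithm stops within $3/\epsilon^2$ updates, and the last proposed tests have advantage at most $2\epsilon$ in absolute value. We cut it off after that many updates.

A test may read the current model's probabilities at the same $t$, because the circuit for $q'$ already computes them. If the tests otherwise have a fixed polynomial size, the model grows additively and the running time is $\mathrm{poly}(\kappa/\epsilon)$.

From now on, an *efficient function* may read a public random string, independent of the execution, over which expectations are also taken. The string holds the coins for Algorithm 1. When a protocol uses such a function, one party draws the string and sends it.

## 5 Unexplained correlation yields a key

A *source* is a random triple $(t,a,b)$. Alice sees $a\in\{\pm1\}$, Bob sees $b\in\{\pm1\}$, and Eve sees $t$. Put $u=(a+b)/2$ and $w=(a-b)/2$, and define
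$$m=\mathrm E[ab],\qquad V=\mathrm E\big[\mathrm E[u\mid t]^2\big],\qquad W=\mathrm E\big[\mathrm E[w\mid t]^2\big],$$
$$c=\mathrm E\,\mathrm{Cov}(a,b\mid t)=m-V+W.$$

We use three operations on independent samples. Everything announced is added to Eve's data.

- **Noise.** Each party multiplies its bit by a private random sign of mean $1/2$. This divides $m,V,W,c$ by $4$.
- **Parity$_k$.** Each party multiplies its bits from $k$ samples.
- **Repeat$_N$.** Each party draws a private uniform sign $\sigma$ and announces its bits from $N$ samples, all multiplied by $\sigma$. If the announcements coincide, each party outputs its own $\sigma$. Otherwise they retry with fresh samples.

If $\alpha=\Pr[a=b]$, an attempt of Repeat$_N$ succeeds with probability $\frac12(\alpha^N+(1-\alpha)^N)\ge2^{-N}$.

For the moment, a procedure may receive *advice* that depends on the law of the source. A bit is *secret* if it is $2^{-\Omega(\kappa)}$-close to uniform given Eve's data. Throughout, $\delta\le1/2$.

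**Lemma 2.** *There is a constant $K_0\ge1$ such that any source with $m\ge\max(\delta,K_0V)$ yields a secret bit, using $\mathrm{poly}(\kappa/\delta)$ expected time and $O(\log(1/\delta))$ advice bits. For every source and every advice string, the two outputs differ with probability at most $2^{-\kappa}$.*

*Proof.* For some $\eta_0>0$, there are explicit binary linear codes of rate at least $0.9$ that correct an $\eta_0$ fraction of errors in polynomial time [18]. Fix $\lambda\ge2$ with $e^{-2\lambda}\le\eta_0/2$, and let $K_0=50\lambda$.

Apply Noise, and let $m,V$ refer to the resulting source. Write $p_{ab}$ for the probabilities given $t$, so that $\alpha_t=p_{++}+p_{--}\ge3/8$. Let $Z=2\,\mathrm E\sqrt{p_{++}p_{--}}$. Since
$$2\sqrt{p_{++}p_{--}}=\sqrt{\alpha_t^2-\mathrm E[u\mid t]^2}\ge\alpha_t-\tfrac83\mathrm E[u\mid t]^2$$
and $\alpha\ge1/2$, we have $Z/\alpha\ge1-16V/3$.

Repeat$_2$ replaces $(Z,\alpha,1-\alpha)$ by a common multiple of $(Z^2,\alpha^2,(1-\alpha)^2)$. Iterate it $\log_2N$ times, where $N$ is the power of two with $\lambda\le Nm<2\lambda$. This takes at most $N^3$ samples in expectation. Afterwards,
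$$1-\alpha\le e^{-2\lambda},\qquad Z\ge\alpha\,(1-16NV/3)\ge0.77 .$$
By Cauchy–Schwarz, Eve's best guess of Alice's bit is wrong with probability at least $\mathrm E\min(p_{++},p_{--})\ge(Z/2)^2>0.14$.

Take $n=\Theta(\kappa)$ such samples, with $n\ge20\kappa$. Alice announces the syndrome of her string and a $\kappa$-bit universal hash of it. Bob decodes and announces whether the hash matches. If it does not, both output $0$. Otherwise each outputs the inner product modulo 2 of its string with a public random vector. The hash gives the agreement claim.

Under the hypothesis, decoding succeeds except with probability $2^{-\Omega(n)}$. Given Eve's data, each of Alice's bits is a mixture of a fixed value and a uniform bit, and the uniform part has average weight above $0.28$. Reveal to Eve which bits are uniform. At least $n/4$ of them are, except with probability $2^{-\Omega(n)}$. The syndrome and hash leak at most $0.15n$ bits, so the leftover hash lemma [12] gives secrecy. ∎

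The next lemma allows $V$ to be almost as large as $m$.

**Lemma 3.** *There is a constant $\beta>0$ such that the following holds for every sufficiently small constant $\delta_*$. Suppose $\delta\le\delta_*$, $\delta\le c<4\delta$ and $W\le c/4$.*

*(a) Using at most $\delta^{-5}$ samples in expectation and $O(\log(1/\delta))$ advice bits, the parties can efficiently sample a source with*
$$c'\ge\delta^{1-\beta},\qquad W'/c'\le W/c+\delta^{0.1}.$$

*(b) If $\delta=\delta_*$, then using $O(1)$ samples and advice bits they can sample a source with $m'=\Omega(1)$ and $m'\ge K_0V'$.*

Appendix A contains the proof. Call a source *$\delta$-good* if $m\ge\max(\delta,K_0V)$ or $c\ge\max(\delta,5W)$.

**Lemma 4.** *There is a procedure without advice, running in time $\mathrm{poly}(\kappa/\delta)$, whose outputs agree except with probability $\mathrm{poly}(\kappa/\delta)2^{-\kappa}$ on every source. On every $\delta$-good source, Alice's output is secret.*

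*Proof.* First allow advice. Lemma 2 covers the first kind of good source. For the second kind, let $\delta_0=\min(\delta,\delta_*)$ and $\delta_{i+1}=\delta_i^{1-\beta}$. While $\delta_i<\delta_*$, apply Noise until $c\in[\delta_i,4\delta_i)$ and then apply Lemma 3(a).

If $\delta_*$ is small enough, the sum of $\delta_i^{0.1}$ over these phases is at most $1/20$. Hence $W/c$ stays at most $1/5+1/20=1/4$. Finish with Noise, Lemma 3(b) and Lemma 2. Since
$$\sum_i\log(1/\delta_i)\le\beta^{-1}\log(1/\delta_0),$$
the expected cost is polynomial and the advice has $O(\log(1/\delta))$ bits in total.

Now run every possible advice string $\kappa$ times on fresh samples, and XOR all the outputs. A run that exceeds twice the bound on the expected number of samples is stopped and outputs $0$. With the right advice, stopping is a public event of probability at most $1/2$. Eve's correlation with the output of such a run is therefore at most $1/2+o(1)$. Optimal correlations multiply under the XOR of independent runs, which proves secrecy. A union bound proves agreement. ∎

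Write $\langle f;v\rangle=\mathrm E[2fv-f^2]$ for the reduction in mean squared error obtained by forecasting $v$ with $f$ instead of $0$.

**Theorem 1.** *Assume that io-KA does not exist. Consider an efficient protocol with transcript $t$ and outputs $a,b\in[-1,1]$, and let $\delta=1/\mathrm{poly}(\kappa)$. There are efficient functions $f(t),g(t)\in[-1,1]$ such that, for all large $\kappa$,*
$$\mathrm E[ab]\le\langle f;u\rangle+4\langle g;w\rangle+\delta, \tag{1}$$
$$\mathrm E[ab]\le K_0\langle f;u\rangle+\delta. \tag{2}$$

*Proof.* Private unbiased rounding to $\pm1$ preserves all these quantities, so assume the outputs are signs. Let $\nu$ bound the number of samples used by Lemma 4 at parameter $\delta/2$. Running the protocol $\nu$ times and applying that lemma is a key-agreement protocol. By Observation 1, some efficient Eve guesses its key with inverse-polynomial advantage $\gamma$ for all large $\kappa$.

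Run Algorithm 1 with $z=(a,b)$ and $\epsilon=\min\{\gamma/(10\nu),\ \delta/(100K_0)\}$. A model $q$ defines a simulated source, in which $t$ is real and $(a,b)\sim q(\cdot\mid t)$. Let $f$ and $g$ be its conditional means of $u$ and $w$. We propose the tests
$$(1+ab)/2,\qquad(1+fu)/2,\qquad(1+gw)/2,$$
together with $\lceil4\kappa\nu/\gamma\rceil$ random *hybrid tests*.

To draw a hybrid test, choose $j\in[\nu]$ uniformly. Fix simulated samples in the positions before $j$, real samples in the positions after $j$, and all coins. The test places its input in position $j$, runs the procedure of Lemma 4, and reports whether Eve guesses wrongly. It contains samples from $q$ but not $q$ itself, so its size is a fixed polynomial.

Suppose the simulated source is $\delta/2$-good. Then Eve has negligible advantage when all samples are simulated. By telescoping, a random hybrid test has expected advantage at least $\gamma/(2\nu)$. With probability at least $\gamma/(4\nu)$, its advantage is therefore at least $\gamma/(4\nu)>2\epsilon$. Thus, except with negligible probability, the algorithm does not stop at a good source.

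The final simulated source consequently satisfies
$$m\le V+4W+\delta/2,\qquad m\le K_0V+\delta/2.$$
The first three tests show that, under the real distribution,
$$\mathrm E[ab]\le m+4\epsilon,\qquad\langle f;u\rangle\ge V-8\epsilon,\qquad\langle g;w\rangle\ge W-8\epsilon.$$
Substituting and averaging over the algorithm's coins gives (1) and (2). ∎

## 6 Efficient Attack on Many-Round Protocols

Fix a coin-flipping protocol and let $e_j=d_j-C$. Sums over $i$ range over $0,\dots,r-1$.

A *bet* consists of efficient functions $\varphi_i\in[-2,2]$ and $j_i\in\{i-1,i\}$ of $M_{\le i+1}$. Its *payoff* and *gain* are
$$X=\sum_i\mathrm E[\varphi_ie_{j_i}]\qquad\text{and}\qquad2X-\sum_i\mathrm E\varphi_i^2 .$$

**Lemma 5.** *Suppose a bet always satisfies $\sum_i|\varphi_i|\le B$. Then there are four efficient attackers whose biases sum to at least $X/(2B)$ and whose probabilities of quitting sum to at most $\sum_i\mathrm E|\varphi_i|/B$.*

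*Proof.* Let $\psi_j=\sum_{i:j_i=j}\varphi_i$, which is a function of $M_{\le j+2}$. Since $e_{r-1}=0$, we have $X=\sum_{j\le r-2}\mathrm E[\psi_je_j]$.

Fix a parity of $j$, which determines the attacking party, and fix either the positive or the negative parts $\psi_j^\pm$. The attacker draws $U$ uniformly from $[0,B]$. It withholds $M_{j+2}$ at the first $j$ of its parity at which the running sum of these parts exceeds $U$.

Conditionally on the honest execution, it forces $d_j$ with probability $\psi_j^\pm/B$. The honest output therefore has mean $\sum_j\mathrm E[\psi_j^\pm e_j]/B$, summed over that parity. Adding the four cases proves both claims. ∎

A *stopping rule* is a sequence of efficient indicators $S_i(M_{\le i})$ with $1=S_0\ge\dots\ge S_{r-1}$. It *stops* if $S_{r-1}=0$.

**Lemma 6.** *Assume that io-KA does not exist. There is an absolute constant $c_0>0$ with the following property. If $S$ stops with probability at most $1/50$ for all large $\kappa$, then some bet that vanishes wherever $S_i=0$ has gain at least $c_0$ for all large $\kappa$.*

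*Proof.* Put $\delta=1/(r\kappa)$, $u_i=(d_{i-1}+d_i)/2$ and $w_i=(d_{i-1}-d_i)/2$. For sequences, write
$$[f;v]=\sum_i\mathrm E\big[S_i(2f_iv_i-f_i^2)\big].$$

*Before a message.* The parties choose a public uniform $i$, run the protocol through $M_i$, and output $S_id_{i-1}$ and $S_id_i$. Inequality (1) gives efficient functions $f_i,g_i$ of $M_{\le i}$ with
$$\sum_i\mathrm E[S_id_{i-1}d_i]\le[f;u]+4[g;w]+o(1). \tag{3}$$
Here we dropped nonpositive terms on the event $S_i=0$, and absorbed into $g_i$ the sign that records which party is Alice.

*Forecasting the coin.* We construct efficient $x_i(M_{\le i})\in[-1,1]$, with $x_r=C$ and increments $\Delta_i=x_{i+1}-x_i$, such that
$$\big|\mathrm E[S_i(f_i-x_i)(C-x_i)]\big|\le\delta,\qquad\big|\mathrm E[S_i\Delta_i(C-x_{i+1})]\big|\le\delta. \tag{4}$$
For $i=0,\dots,r-1$ in turn, run Algorithm 1 with $z=C$ and $\epsilon=\delta/10$, keeping the earlier circuits fixed. Let $x_i$ be the mean of the current model. Use the tests $(2+z\chi)/4$ with $\chi=S_i(f_i-x_i)$ and, for $i\ge1$, with $\chi=S_{i-1}(x_i-x_{i-1})$. The value $x_{i-1}$ is computed once and shared, so the total size is polynomial.

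We have $(C-x_i)^2-(C-x_{i+1})^2=\Delta_i^2+2\Delta_i(C-x_{i+1})$. Multiply by $S_i$ and telescope. The initial term has expectation at least $1$. The final term is at most $4$, and vanishes unless $S$ stops. By (4),
$$\sum_i\mathrm E[S_i\Delta_i^2]\ge0.92-o(1). \tag{5}$$

*After a message.* Now the parties choose $i$, run through $M_{i+1}$, and output $S_i(d_{i-1}-x_{i+1})$ and $S_i(x_{i+1}-d_i)$. The midpoint of these outputs is $S_iw_i$. Apply (2) to half the outputs and rescale. This gives efficient $h_i(M_{\le i+1})\in[-2,2]$ with
$$[x+\Delta;u]-\sum_i\mathrm E[S_id_{i-1}d_i]\le K_0[h;w]+o(1). \tag{6}$$

*Combining.* Expanding squares and using (4),
$$[f;u]-[x;u]=[f-x;\,u-C]+o(1),$$
$$[x+\Delta;u]-[x;u]=\tfrac12\sum_i\mathrm E[S_i\Delta_i^2]-2[-\Delta/2;\,u-C]+o(1).$$
Add (3) and (6), and substitute these identities and (5). For large $\kappa$,
$$0.4\le2[-\Delta/2;\,u-C]+[f-x;\,u-C]+4[g;w]+K_0[h;w].$$

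Finally, $u_i-C=(e_{i-1}+e_i)/2$ and $w_i=(e_{i-1}-e_i)/2$. Use the public string to choose one of the four forecasts, with probability proportional to its coefficient, and to choose $j_i\in\{i-1,i\}$ uniformly. Multiply the chosen forecast by $S_i$ and by the sign of $e_{j_i}$ in its target. The resulting bet has gain at least $c_0=0.4/(7+K_0)$. ∎

A bet may earn its gain over many rounds of a few rare executions, whereas an attacker can quit only once. Stopping rules let us remove such executions and try again.

**Theorem 2.** *For every $K\ge1$ there is an $r_0$ such that the following holds. Suppose a coin-flipping protocol has $r(\kappa)\ge r_0$ rounds, and every efficient attacker has bias at most $K/r$ for all large $\kappa$. Then io-KA exists.*

*Proof.* Suppose io-KA does not exist. Let $J=\lfloor64K/c_0\rfloor+1$. Choose $r_0\ge2$ so that all $r\ge r_0$ satisfy
$$32Kr^{-1/4}\le c_0/2,\qquad32KJ/\sqrt r\le1/50.$$
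We will use finitely many attackers, so for large $\kappa$ all their biases are at most $K/r$. By Lemma 5, each bet below with $\sum_i|\varphi_i|\le B$ satisfies
$$2X\le16BK/r. \tag{7}$$
Taking $B=2r$ shows that $2X\le32K$ for all of them.

Start with $S^0\equiv1$. Given $S^\ell$, obtain a bet $\varphi^\ell$ from Lemma 6 and set
$$S_i^{\ell+1}=S_i^\ell\cdot\mathbf 1\Big[\sum_{k<i}(\varphi_k^\ell)^2\le\sqrt r\Big].$$
This is a stopping rule, because $\varphi_k^\ell$ depends only on $M_{\le k+1}$.

The gain of $\varphi^\ell$ is positive, so $\sum_i\mathrm E(\varphi_i^\ell)^2\le32K$. By Markov's inequality, the probability of stopping rises by at most $32K/\sqrt r$. We can therefore carry out $J$ iterations. Since $J$ is a constant, everything remains efficient.

We have $\sum_iS_i^{\ell+1}(\varphi_i^\ell)^2\le\sqrt r+4$, so Cauchy–Schwarz gives $\sum_iS_i^{\ell+1}|\varphi_i^\ell|\le2r^{3/4}$. By (7), the bet $S^{\ell+1}\varphi^\ell$ has gain at most $32Kr^{-1/4}\le c_0/2$. The remainder $(S^\ell-S^{\ell+1})\varphi^\ell$ thus has gain at least $c_0/2$.

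The $J$ remainders have disjoint supports. They combine into one bet with gain at least $Jc_0/2>32K$, contradicting (7). ∎

**Theorem 3.** *Assume that io-KA does not exist. Every $r$-round coin-flipping protocol has an efficient attacker that, for infinitely many $\kappa$, achieves bias $\Omega(p/\sqrt r+1/r)$, where $p$ is its probability of quitting.*

*Proof.* Apply Lemma 6 with $S\equiv1$. Then $X\ge c_0/2$ and $\sum_i\mathrm E\varphi_i^2\le2X$, so
$$\sum_i\mathrm E|\varphi_i|\le\sqrt{2rX}\le2X\sqrt{r/c_0}.$$
Take $B=2r$ in Lemma 5. The four biases sum to at least $X/(4r)$, and the probabilities of quitting sum to at most $X/\sqrt{c_0r}$. Hence the four quantities $\text{bias}-p\sqrt{c_0}/(8\sqrt r)$ sum to at least $X/(8r)\ge c_0/(16r)$. One of them is at least $c_0/(64r)$ infinitely often. ∎

## 7 Discussion and conclusions

Optimal fairness implies infinitely-often key agreement at every polynomial round complexity. Any construction of it from one-way functions, whether black-box or not, would therefore also build io-KA from them.

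For growing $r$, total bias between $\omega(1/r)$ and $o(1/\sqrt r)$ remains open. Such a protocol may expose both parties' backups on a fraction of executions much larger than $1/r$. The resulting $W$ can swamp a covariance of order $1/r$. Our proof removes these executions in stages, and it can afford only constantly many stages. This limits the argument, but we have not shown that the stronger statement fails.

## Broader Impact

The results are theoretical. They constrain the assumptions on which fair protocols can rest, and they do not weaken protocols whose public-key assumptions hold.

## References

1. D. Alvarez-Melis, V. Garg, A. T. Kalai. Why GANs are overkill for NLP. arXiv, 2022.
2. B. Awerbuch, M. Blum, B. Chor, S. Goldwasser, S. Micali. How to implement Bracha's $O(\log n)$ Byzantine agreement algorithm. Manuscript, 1985.
3. C. Bennett, G. Brassard, S. Popescu, B. Schumacher, J. Smolin, W. Wootters. Purification of noisy entanglement and faithful teleportation via noisy channels. *Phys. Rev. Lett.*, 1996.
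4. R. Cleve. Limits on the security of coin flips when half the processors are faulty. STOC, 1986.
5. R. Cleve, R. Impagliazzo. Martingales, collective coin flipping and discrete control processes. Manuscript, 1993.
6. D. Dachman-Soled, Y. Lindell, M. Mahmoody, T. Malkin. On the black-box complexity of optimally-fair coin tossing. TCC, 2011.
7. D. Dachman-Soled, M. Mahmoody, T. Malkin. Can optimally-fair coin tossing be based on one-way functions? TCC, 2014.
8. A. Gohari, O. Günlü, G. Kramer. Coding for positive rate in the source model key agreement problem. *IEEE Trans. Inf. Theory*, 2020.
9. D. Gottesman, H.-K. Lo. Proof of security of quantum key distribution with two-way classical communications. *IEEE Trans. Inf. Theory*, 2003.
10. I. Haitner, N. Makriyannis, E. Omri. On the complexity of fair coin flipping. TCC, 2018.
11. I. Haitner, K. Nissim, E. Omri, R. Shaltiel, J. Silbak. Computational two-party correlation: a dichotomy for key-agreement protocols. FOCS, 2018.
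12. J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
13. D. Jetchev, K. Pietrzak. How to fake auxiliary input. TCC, 2014.
14. D. Jost, U. Maurer, J. Ribeiro. Information-theoretic secret-key agreement: the asymptotically tight relation between the secret-key rate and the channel quality ratio. TCC, 2018.
15. H. Maji, M. Wang. Black-box use of one-way functions is useless for optimal fair coin-tossing. CRYPTO, 2020.
16. U. Maurer. Secret key agreement by public discussion from common information. *IEEE Trans. Inf. Theory*, 1993.
17. T. Moran, M. Naor, G. Segev. An optimally fair coin toss. TCC, 2009.
18. M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.
19. L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.
20. S. Vadhan, C. J. Zheng. A uniform min-max theorem with applications in cryptography. CRYPTO, 2013.

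## A Proof of Lemma 3

We first bring the source into a standard form, which is a small perturbation of a fixed reference source. We then build a procedure that is sensitive to this perturbation, and show that it multiplies $c$ and $W$ by essentially the same factor.

The quantities $m,V,W,c$, and the second moments of $\mathrm E[a\mid t]$ and $\mathrm E[b\mid t]$, are $O(1)$-Lipschitz in the total variation distance between laws of $(t,a,b)$. Indeed, each is an integral over $t$ of a function of the four joint masses. That function is a sum of products of two linear forms divided by the total mass, and so has bounded gradient.

### A.1 A standard form

For an angle $\xi$, let $\pi_\xi$ be the law of a sign with mean $\frac12\cos\xi$, and let $\pi'_\xi(a)=-\frac a4\sin\xi$ be its derivative.

Take $\ell=\lceil\delta^{-4}\rceil$ samples, and multiply each pair of bits by its own public uniform sign. Let $A=\ell^{-1/2}\sum a_j$ and $B=\ell^{-1/2}\sum b_j$. The advice gives $v_a=\mathrm E\,\mathrm{Var}(a\mid t)$ and $v_b=\mathrm E\,\mathrm{Var}(b\mid t)$ to within $\delta^2$. The parties draw a public uniform angle $\theta$ and output signs $\tilde a,\tilde b$ with means
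$$\tfrac12e^{v_a/2}\cos(\theta+A),\qquad\tfrac12e^{v_b/2}\cos(\theta+B).$$

Let $\bar A,\bar B$ be the means of $A,B$ given Eve's data, and put
$$\xi=\theta+(\bar A+\bar B)/2,\qquad\eta=(\bar A-\bar B)/2 .$$
Then $\xi$ is uniform on the circle and independent of $\eta$. Also $\eta$ is symmetric, with $\mathrm E\eta^2=W$.

Given Eve's data, the samples are independent. Expand each factor of the characteristic function to second order. For $s,s'\in\{0,\pm1\}$, the conditional mean of $e^{\mathrm i(sA+s'B)}$ is
$$\exp\Big(\mathrm i(s\bar A+s'\bar B)-\tfrac12\big(s^2v_a+s'^2v_b+2ss'c\big)\Big),$$
with expected absolute error $O(\ell^{-1/2})$. This error also covers replacing the averages of conditional variances by their expectations.

Up to expected error $O(\delta^2)$, the conditional means of $\tilde a$, $\tilde b$ and $\tilde a\tilde b$ are therefore
$$\tfrac12\cos(\xi+\eta),\qquad\tfrac12\cos(\xi-\eta),\qquad\tfrac18\big(e^c\cos2\eta+e^{-c}\cos2\xi\big).$$
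The corresponding covariance is $\frac c4(\sin^2\xi-\sin^2\eta)+O(c^2)$, and $c\,\mathrm E\sin^2\eta=O(\delta^2)$.

Let $\zeta=\delta^{0.45}$. Bernstein's inequality gives $\Pr[|\eta|>\zeta]=O(\delta^2)$. Reset $\eta$ to $0$ on this event, so that it stays symmetric and $\mathrm E\eta^2\le W$. The new source is then within total variation $O(\delta^2)$ of the *standard source*, whose conditional law is
$$\pi_{\xi+\eta}(a)\,\pi_{\xi-\eta}(b)+c\,\pi'_\xi(a)\,\pi'_\xi(b). \tag{8}$$

**Proof of (b).** Under (8), the conditional mean of each bit has second moment $1/8$, whereas
$$\mathrm E[ab]=\tfrac18(\mathrm E\cos2\eta+c)\ge\tfrac18(1-2W+c)\ge\tfrac18(1+\delta/2).$$
For small $\delta=\delta_*$, the actual correlation thus exceeds both actual second moments by a factor of at least $1+\delta_*/4$. Parity$_k$ raises all three numbers to the power $k$. Since $V$ is at most the larger of the two second moments, a large constant $k$ gives (b). ∎

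### A.2 A sensitive procedure

In the *reference source*, Eve sees a uniform angle $\xi$, and the two bits are independent draws from $\pi_\xi$. A *stage* consists of Repeat$_N$, then Parity$_k$, then Noise.

After $L$ stages, an output depends on $n$ surviving samples, called leaves, with angles $\xi_1,\dots,\xi_n$. Their law is that of independent samples conditioned on all comparisons succeeding. Rejected attempts are independent of the leaves and can be ignored.

Condition on the angles and on the accepted announcements $\tau$. The two parties' private data are then independent, with a common law $P_\xi$. For one party, with leaf bits $a_j$ and output $o$, define
$$\gamma_j=\mathrm{Cov}_{P_\xi}\Big(o,\ \frac{\pi'_{\xi_j}(a_j)}{\pi_{\xi_j}(a_j)}\Big),\qquad G=\sum_j\gamma_j^2 .$$
The ratio inside the covariance has absolute value at most $1$, so $|\gamma_j|\le1$. For $L=0$ we have $\mathrm EG=1/8$.

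**Claim.** *For a large absolute constant $N$, each stage has a choice of $k\le3^N$ that at least doubles $\mathrm EG$.*

*Proof.* Let the inputs to Repeat$_N$ be bits $o_i$ with conditional means $\mu_i$ and sensitivities $G_i$. We have $|\mu_i|\le1/2$, initially by definition and later because of Noise. A party draws $\sigma=\pm1$ and announces $y\in\{\pm1\}^N$ with probability
$$Q_\pm=\tfrac12\prod_i\frac{1\pm y_i\mu_i}2 .$$
Acceptance weights Eve's data by $(Q_++Q_-)^2$. The conditional variance of $\sigma$ is
$$v=\frac{4Q_+Q_-}{(Q_++Q_-)^2}=\operatorname{sech}^2\Big(\sum_iy_i\operatorname{artanh}\mu_i\Big).$$

For a function $F$ of a leaf of input $i$, the mean $\mathrm E[F\mid o_i]$ is affine in $o_i$ with slope $\mathrm{Cov}(o_i,F)/(1-\mu_i^2)$. After the announcement we have $o_i=y_i\sigma$, so
$$\mathrm{Cov}(\sigma,F)=y_iv\,\frac{\mathrm{Cov}(o_i,F)}{1-\mu_i^2}.$$
The new sensitivity therefore satisfies $G'\ge v^2\sum_iG_i$.

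Let $\rho=\mathrm Ev/2$ be the probability that the new outputs disagree. Reweight the accepted law by $v/(2\rho)$, and write $\tilde{\mathrm E}$ for the resulting expectation. The total weight is proportional to $Q_+Q_-\propto\prod_i(1-\mu_i^2)$. Under $\tilde{\mathrm E}$, the vector $y$ is thus uniform and independent of the inputs. The inputs are independent, and each has density at least $3/4$ with respect to its original law.

For numbers $|l_i|\le1$ and $N\ge2$, uniform signs satisfy $\Pr[|\sum y_il_i|\le20]\ge N^{-1/2}$. To check this, let $s^2=\sum l_i^2$. If $s\le10$, Chebyshev's inequality gives $3/4$. Otherwise the Gaussian mass of the interval is at least $2.15/s$, and the Berry–Esseen error is at most $1.12/s$.

With $c_1=\operatorname{sech}^2 20$, it follows that
$$\mathrm EG'\ge2\rho\,\tilde{\mathrm E}\Big[v\sum_iG_i\Big]\ge\tfrac32c_1\rho\sqrt N\;\mathrm EG .$$

The conditional mean of $\sigma$ has second moment $1-2\rho$. Parity$_k$ therefore multiplies the expected sensitivity by $k(1-2\rho)^{k-1}$. For $k=\lceil1/(4\rho)\rceil$, this factor is at least $1/(8\rho)$. Each pair of input bits disagrees with probability at least $3/8$, so $\rho\ge(3/8)^N$ and $k\le3^N$.

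Noise divides the sensitivity by $4$. The total factor is at least $3c_1\sqrt N/64$, which exceeds $2$ for large $N$. ∎

On any source, a stage uses at most $\Lambda=N6^N$ samples in expectation. Take $L=\lfloor0.05\log_\Lambda(1/\delta)\rfloor$ stages, with the values of $k$ supplied as advice. Both $n$ and the expected number of samples are at most $\delta^{-0.05}$. Set $\beta=0.04/\log_2\Lambda$. For small $\delta$,
$$\Gamma:=\mathrm EG\ge2^L/8\ge2\delta^{-\beta}.$$

### A.3 Proof of (a)

Run these $L$ stages on the standard source (8). Given the leaf parameters $(\xi,\eta)$ and the announcements $\tau$, the parties' data have the law $P_{\xi+\eta}\otimes P_{\xi-\eta}$, reweighted by
$$\prod_j(1+c\,U_jU_j^*),\qquad U_j=\frac{\pi'_{\xi_j}(a_j)}{\pi_{\xi_j+\eta_j}(a_j)},\quad U_j^*=\frac{\pi'_{\xi_j}(b_j)}{\pi_{\xi_j-\eta_j}(b_j)}.$$
This weight equals $1+c\sum_jU_jU_j^*+O(n^2\delta^2)$. Centering both outputs under the product law shows that their conditional covariance is
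$$c\sum_j\mathrm{Cov}_{P_{\xi+\eta}}(o,U_j)\,\mathrm{Cov}_{P_{\xi-\eta}}(o,U_j^*)+O(n^2\delta^2)=cG+O(n^2\delta\zeta).$$
The last step holds because $P_{\xi\pm\eta}$ has density $1+O(n\zeta)$ with respect to $P_\xi$, so each covariance in the sum is $\gamma_j+O(n\zeta)$.

Expanding that density to first order, the conditional means of the two outputs are
$$\mathrm E_{P_\xi}o\pm\sum_j\eta_j\gamma_j+O(n^2\zeta^2).$$
The square of half their difference is $(\sum_j\eta_j\gamma_j)^2+O(n^3\zeta^3)$.

It remains to average over $(\xi,\eta,\tau)$. Compare with the reference source, to which we attach the $\eta_j$ as unused independent variables. Each leaf has likelihood ratio $1+O(\zeta)$. Even after conditioning on acceptance, the two laws of $(\xi,\eta,\tau)$ thus have ratio $1+O(n\zeta)$. Under the reference law, the $\eta_j$ are centered, independent of each other, and independent of $(\xi,\tau)$. Since $n^3\zeta^3\le\delta^{1.2}$, we obtain
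$$c'=\Gamma c+O(\delta^{1.2}),\qquad W'\le\Gamma W+O(\delta^{1.2}).$$

Finally, replace the standard source by the actual source of A.1. Coupling the samples one at a time changes the output law by $O(\delta^2\cdot\delta^{-0.05})$, so both estimates persist. For small $\delta$, they give $c'\ge\delta^{1-\beta}$ and
$$W'/c'\le W/c+O(\delta^{0.2})\le W/c+\delta^{0.1}.$$
The expected number of original samples is at most $\ell\,\delta^{-0.05}\le\delta^{-5}$, and the advice has $O(\log(1/\delta))$ bits. ∎
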